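\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Speed-Up of Decentralized Bayesian Learning:\\ Tight Communication Bounds for Non-Convex Posteriors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much a network of $n$ agents can gain from its size when it samples a posterior in $\R^d$. The local potentials are smooth and possibly non-convex, the posterior satisfies a log-Sobolev inequality, and the cost is the number of bits that each agent broadcasts to its neighbors. Up to logarithmic factors, and for bounded condition number $\kappa$, drawing $N$ independent samples costs $d+Nd/k$ bits per agent on every connected graph, where $k$ is the vertex connectivity. Thus one sample admits no speed-up, and many samples admit a speed-up of exactly $k$. We also determine the dependence on $\kappa\le d$ for well-connected graphs, where a sample costs $d\min\{\kappa/\sqrt n,\kappa^2/n\}$ bits per agent, and for rings, where it costs $\kappa d$. The upper bounds come from a high-accuracy sampler that polls random agents for one bit each. The lower bounds hold for arbitrary interactive protocols with shared randomness and unlimited local computation.
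\end{abstract}

\section{Introduction}

When data are spread over a network, the posterior is a product of local factors and no agent knows it. Parayil, Bai, George and Gurram \cite{PBGG} proposed a decentralized unadjusted Langevin algorithm (D-ULA) for this problem and proved its convergence without convexity, under a log-Sobolev inequality. Their main message is that more agents bring a speed-up. In their bound, the polynomially decaying error carries a factor $n^{2-\gamma}$. This factor comes from shrinking the step-size like $n^{-\gamma}$, which also slows the exponentially decaying terms. The bound therefore leaves open whether a speed-up exists, how large it can be, and which networks enjoy it.

D-ULA itself suggests that there is something to gain. Each agent adds noise of variance proportional to $n$ to its gradient step, so its $d$-dimensional message contains little information about its data. We show that this redundancy can be removed. At bounded condition number, for the price of about one D-ULA iteration, a $k$-connected network can draw $k$ independent samples. No protocol can do substantially better.

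\textbf{Related Work:} Decentralized Langevin and Hamiltonian samplers \cite{PBGG,GGHZ,IZ} exchange a $d$-dimensional vector in each round. Recent work reduces the number of rounds in federated sampling \cite{LWLS} and the number of gradient queries under a log-Sobolev inequality \cite{Guo,ZS}. Run over a network, these methods still make every agent send at least $d$ numbers per sample. Compressed Langevin methods \cite{QLSD,SSR,HLLD} shorten the messages, but their iteration counts are polynomial in the inverse accuracy. We know of no earlier bounds on the bits per agent that are tight in the network or in the condition number.

Our sampler builds on known parts. Its outer loop is the proximal sampler \cite{LST,CCSW}. Its inner loop is a variant of the rejection sampler with stochastic value queries of Chen, Chewi, Daskalakis and Rakhlin \cite{CCDR}. It uses the Poisson estimator \cite{BPRF} and control variates as in subsampled Metropolis methods \cite{Cornish}, refreshed as in variance-reduced optimization \cite{SPIDER}. Messages travel over the dominating sets of Censor-Hillel, Ghaffari and Kuhn \cite{CGK}. Our information lemma is a Gaussian multi-party relative of the Gap-Hamming bound \cite{CR,HLPS} and of the distributed estimation bounds in \cite{BGMNW}.

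\textbf{Contribution:} We give a sampler for every connected graph whose cost per agent and per sample falls in proportion to the vertex connectivity, with polylogarithmic dependence on the accuracy (Theorem~\ref{thm:upper}). It needs no bound on the disagreement between local gradients. We prove that this dependence on the dimension and the graph is optimal (Theorem~\ref{thm:lin}). We then show that its two regimes in $\kappa$ are optimal as well (Theorems~\ref{thm:lin} and~\ref{thm:bil}). The main new construction is a posterior with one slow coordinate and many fast ones, in which the mean of the slow coordinate encodes an inner product between the data of different agents. Already for two agents, it shows that sampling under a log-Sobolev inequality costs $\widetilde\Theta(\kappa d)$ bits per sample, however many samples are drawn.

\textbf{Notation:} We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The letters $c,C$ denote positive universal constants that may change from line to line, while numbered constants are fixed. The symbols $\widetilde O,\widetilde\Theta$ hide fixed powers of $\Lambda=\log_2(2nDN\kappa/\varepsilon)$, whose arguments are defined below. The graph $\mathcal G$ is undirected and connected and has $n\ge2$ vertices. Its vertex connectivity $k$ is the least number of vertices whose removal disconnects it, with $k=n-1$ for the complete graph. We let $k_{\rm b}$ be the least number of endpoints of crossing edges, over all partitions of the vertices into two sets of size at least $n/3$. Always $k\le k_{\rm b}$, and a ring has $k_{\rm b}\le4$.

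\section{Problem formulation}

Agent $i$ holds data $X_i$ and the local potential $U_i(w)=-\log p(X_i|w)-\frac1n\log p(w)$ on $\R^d$. The global posterior is
\[
p^*\propto e^{-U},\qquad U=\sum_{i=1}^nU_i .
\]

\begin{assumption}\label{as:lip}
Each $\nabla U_i$ is $L$-Lipschitz. We set $\bar L=nL$.
\end{assumption}
\begin{assumption}\label{as:lsi}
For every smooth density $q$, $\ \KL(q\|p^*)\le\frac1{2\rho}\E_q|\nabla\log(q/p^*)|^2$.
\end{assumption}
\begin{assumption}\label{as:start}
The agents know a law $p_0$ and a number $D\ge d$ with $p_0\le e^Dp^*$.
\end{assumption}

The condition number is $\kappa=\bar L/\rho\ge1$. It stays fixed when a given data set is divided evenly among more agents, so that $L\propto1/n$. The first two assumptions are those of \cite{PBGG}. The third is a pointwise form of their bound on the initial divergence. For example, $p_0=\N(w_0,I/(2\bar L))$ satisfies it with $D=O(U(w_0)-\inf U+d\log(2\kappa))$.

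The agents know $\mathcal G,L,\rho,p_0,D$, share an unlimited random seed, and may also use private randomness. A \emph{protocol} is a sequence of slots. In each slot one agent broadcasts one bit to all of its neighbors, just as a D-ULA agent sends the same vector to all of its neighbors. The bit may be any measurable function of the agent's potential, its randomness and the bits it has heard. The assignment of slots to agents depends only on the seed. The \emph{cost} $B$ is the largest number of slots ever assigned to one agent.

At the end, each agent outputs $N$ points. The protocol is \emph{$\varepsilon$-accurate} if, whenever Assumptions~\ref{as:lip}--\ref{as:start} hold, the output of every agent is within total variation distance $\varepsilon$ of $(p^*)^{\otimes N}$. Let $B^\star$ be the least cost that can be guaranteed on $\mathcal G$, given $d,D,N,\varepsilon$, for all $(L,\rho,p_0)$ with $nL/\rho\le\kappa$.

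\begin{remark}
The fixed schedule prevents silence from carrying information. If agents may instead choose whether to speak in each of $T'$ rounds, then $M$ transmitted bits produce at most $(2nT'+1)^M$ transcripts. Our lower bounds then lose only a factor $O(\log(nT'))$.
\end{remark}

\section{Decentralized one-bit proximal algorithm}

The proximal sampler with step-size $h$ alternates the draws
\begin{equation}\label{eq:prox}
y_t\sim\N(x_t,hI),\qquad x_{t+1}\sim\nu_{y_t},\qquad \nu_y(dx)\propto e^{-U(x)-|x-y|^2/(2h)}\,dx .
\end{equation}
The first draw needs only the seed. For the second we propose $x\sim\N(y,hI)$, again from the seed, and accept with probability proportional to $e^{W}$, where $W=U(y)-U(x)$. All agents then know the state of the chain without transmitting it. It remains to make each decision while almost all agents stay silent.

Set $\lambda=C_0\Lambda$ and $H=D+\lambda$, and let
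\[
\omega=\min\{\kappa,\sqrt n\},\qquad h=\frac{c_0}{\bar LH\lambda},\qquad T=\Big\lceil\frac{\lambda}{\rho h}\Big\rceil,\qquad \tau=\Big\lceil\frac{\sqrt n}{\bar Lh}\Big\rceil,
\]
where $C_0$ is large and $c_0$ is small.

\emph{Anchors.} To anchor at a point $z$, agent $i$ rounds $\nabla U_i(z)$ to a nearest point $g_i$ of the grid $\frac{\sqrt{\bar L}}{n\sqrt d}\mathbb Z^d$. The agents add these grid points along a spanning tree, modulo a public integer $\lceil Cn\sqrt{dH}\,\rceil$, and announce the sum $g=\sum_ig_i$. Each agent sends $O(d\lambda)$ bits, however large its own gradient is. With
\[
W_i=U_i(y)-U_i(x)+\ip{g_i}{x-y}
\]
we have the exact identity $W=\sum_iW_i-\ip g{x-y}$.

\emph{Polls.} The seed selects $J\sim\mathrm{Poisson}(\lambda\omega)$ independent uniform agents $i_1,\dots,i_J$. Agent $i_j$ broadcasts an independent sign $\sigma_j\in\{\pm1\}$ whose mean is $nW_{i_j}/\sqrt\omega$, clipped to $[-1,1]$. Without clipping,
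\begin{equation}\label{eq:est}
\widehat E=e^{-\ip g{x-y}}\prod_{j=1}^J\Big(1+\frac{\sigma_j}{\lambda\sqrt\omega}\Big)
\end{equation}
is an unbiased estimate of $e^W$. It depends on the signs only through the number of positive ones.

\emph{Relays.} A connected dominating set is a connected set of vertices that contains every vertex or one of its neighbors. By \cite{CGK}, every $k$-vertex-connected graph has a probability distribution on connected dominating sets under which each vertex is included with probability at most $C(\log n)/k$. The seed selects one such set for each poll. Every polled agent is assigned to a member that hears it, or to itself. The members add up the positive signs along a spanning tree of the set and then rebroadcast the total, which reaches every agent. Each member sends at most two integers between $0$ and $J$.

\begin{algorithm}[t]
\caption{Decentralized one-bit proximal sampler (only the signs use private randomness)}\label{alg}
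\begin{algorithmic}[1]
\STATE If $\kappa\le\sqrt n$, draw $z\sim p_0$ and anchor at $z$
\FOR{each of the $N$ chains}
\STATE Draw $x_0\sim p_0$
\FOR{$t=0$ to $T-1$}
\STATE If $\kappa>\sqrt n$ and $\tau$ divides $t$, anchor at $x_t$
\STATE Draw $y\sim\N(x_t,hI)$
\FOR{$\lceil e^5\lambda\rceil$ trials}
\STATE Draw $x\sim\N(y,hI)$, poll, relay, and accept $x$ with probability $\min\{1,e^{-3}\widehat E\}$
\ENDFOR
\STATE Let $x_{t+1}$ be the first accepted proposal, or $x_t$ if there is none
\ENDFOR
\STATE Output $x_T$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The complete procedure is Algorithm~\ref{alg}. In the unlikely event that the seed schedules more than the budget of Theorem~\ref{thm:upper} for some agent, nobody transmits and all agents output zeros. The prefix S refers to the supplementary sections.

\section{Main Results}

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{as:lip}--\ref{as:start}, for every $\varepsilon\in(0,1)$, Algorithm~\ref{alg} is $\varepsilon$-accurate, all agents output the same points, and the cost is
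\[
B=\widetilde O\left(d+ND\left(\frac\kappa k+\min\Big\{\frac{\kappa^2}n,\frac\kappa{\sqrt n}\Big\}\right)\right).
\]
\end{theorem}

The proof is in \ref{sec:upper}. The first term pays for one anchor, the term $\kappa/k$ for relaying, and the last term for polls and further anchors. Each term has a counterpart among the lower bounds. We state them for $\varepsilon=1/100$, so they also hold for every smaller error. Let $C_1$ be a sufficiently large universal constant.

\begin{theorem}\label{thm:lin}
Let $\varepsilon=1/100$, $\kappa\ge4$, $D=C_1d$ and $d\ge C_1\Lambda$. On every connected graph and for every $N\ge1$,
\[
B^\star\ge cd+\frac{c}{\Lambda^5}\,Nd\left(\frac1k+\min\Big\{1,\frac{\kappa^2}n\Big\}\right).
\]
\end{theorem}

\begin{theorem}\label{thm:bil}
Under the conditions of Theorem~\ref{thm:lin}, suppose also that $N\ge C_1\Lambda^8$. Then
\[
B^\star\ge\frac{c}{\Lambda^{10}}\,\frac{Nd\min\{\kappa,d\}}{k_{\rm b}},
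\qquad\text{and, if }\kappa\ge\sqrt n,\qquad
B^\star\ge\frac{c}{\Lambda^{10}}\,Nd\min\Big\{\frac\kappa{\sqrt n},d\Big\}.
\]
\end{theorem}

The proofs are in \ref{sec:lin} and \ref{sec:bil}. Both show that $N$ posterior samples would let an agent estimate a statistic that is expensive to communicate.

\begin{corollary}\label{cor}
Under the conditions of Theorem~\ref{thm:lin}, the following hold.
\begin{enumerate}
\item If $\kappa=\widetilde O(1)$, then $B^\star=\widetilde\Theta(d+Nd/k)$ on every connected graph.
\item If $\kappa\le d$, $N\ge C_1\Lambda^8$ and $k\ge\frac12\max\{\sqrt n,n/\kappa\}$, as on the complete graph, then
\[
B^\star=\widetilde\Theta\left(d+Nd\min\Big\{\frac{\kappa^2}n,\frac\kappa{\sqrt n}\Big\}\right).
\]
\item If $\kappa\le d$, $N\ge C_1\Lambda^8$ and $k_{\rm b}=O(1)$, as on a ring or a path, then $B^\star=\widetilde\Theta(N\kappa d)$.
\end{enumerate}
\end{corollary}

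On a complete graph the speed-up per sample is therefore $\sqrt n$ until $n$ reaches $\kappa^2$, and linear in $n$ afterwards. On the ring, which is the topology of the experiments in \cite{PBGG}, adding agents does not reduce the worst-case communication by more than logarithmic factors.

\section{Conclusion}

In terms of communication, the speed-up of decentralized Bayesian learning is a gain in the number of independent samples per transmitted bit, and vertex connectivity determines its size. Three questions remain. For graphs outside items 2 and 3 of Corollary~\ref{cor}, our bounds can differ by a factor $\kappa$. For $\kappa>d$, Theorem~\ref{thm:bil} saturates. Finally, Algorithm~\ref{alg} minimizes bits and not latency: its chains can run in parallel, but each makes $\widetilde O(\kappa D)$ sequential trials. We have not tested the algorithm numerically.

\newpage
\setcounter{section}{0}\renewcommand{\thesection}{S\arabic{section}}
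\setcounter{equation}{0}\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\begin{center}{\Large\bf Supplementary Material}\end{center}

We use two standard facts \cite{BGL}. A density whose potential has Hessian at least $\rho I$ satisfies Assumption~\ref{as:lsi}. Under Assumption~\ref{as:lsi}, every $1$-Lipschitz function $f$ satisfies $\E e^{u(f-\E f)}\le e^{u^2/(2\rho)}$ for all real $u$.

\section{Useful Lemmas}

\begin{lemma}\label{lem:tail}
Let $X\sim p^*$, $\xi\sim\N(0,I_d)$ and $H\ge d$. Each of the events
\[
|X-\E X|^2>8H/\rho,\qquad |\nabla U(X)|^2>8\bar LH,\qquad |\xi|^2>8H
\]
has probability at most $e^{-H}$.
\end{lemma}
\begin{proof}
Suppose $\E e^{\ip uV}\le e^{\sigma^2|u|^2/2}$ for all $u\in\R^d$. Averaging over $u\sim\N(0,I/(2\sigma^2))$ gives $\E e^{|V|^2/(4\sigma^2)}\le2^{d/2}$, so $|V|^2>8\sigma^2H$ has probability at most $e^{-H}$. This applies to $\xi$ with $\sigma^2=1$ and to $X-\E X$ with $\sigma^2=1/\rho$. It applies to $\nabla U(X)$ with $\sigma^2=\bar L$, by integrating $e^{-U(x)+\ip u{\nabla U(x)}}\le e^{-U(x-u)+\bar L|u|^2/2}$.
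\end{proof}

\begin{lemma}\label{lem:info}
Let $2m$ parties hold independent vectors $a^{(1)},\dots,a^{(m)},b^{(1)},\dots,b^{(m)}\sim\N(0,I_P)$. They share an independent seed and write $M$ bits on a blackboard, each bit depending only on the seed, the earlier bits, and the writer's vector and private randomness. Let $\F$ be generated by the seed and these bits. Set $a=m^{-1/2}\sum_ia^{(i)}$ and $b=m^{-1/2}\sum_ib^{(i)}$. Then
\[
\text{(i)}\quad\E\big|\E[a|\F]\big|^2\le\frac{2M}m,\qquad\qquad
\text{(ii)}\quad\E\big(\E[\ip ab|\F]\big)^2\le\frac{8M}m .
\]
For $m=1$, (i) holds for any $\F$ generated by an independent seed and $M$ further bits.
\end{lemma}
\begin{proof}
Given the seed, the probability of a transcript is a product of one factor per party. The $2m$ vectors are therefore independent given $\F$. Let $\mu_i,\Sigma_i$ be their conditional means and covariances, and let $\psi(x)=x-1-\log x$. The conditional divergences of the vectors from $\N(0,I)$ add up, in expectation, to the mutual information between the vectors and $\F$, which is at most $M$. Gaussians maximize entropy for a given covariance, so
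\begin{equation}\label{eq:ent}
\sum_{i=1}^{2m}\E\big[\,|\mu_i|^2+\tr\psi(\Sigma_i)\big]\le2M .
\end{equation}
For $i\ne j$, conditional independence shows that $\E\ip{\mu_i}{\mu_j}$ is the expected inner product of the two vectors, which is zero. Hence $\bar a=\E[a|\F]$ satisfies $\E|\bar a|^2=\frac1m\sum_{i\le m}\E|\mu_i|^2$, and likewise for $\bar b$. This proves (i). For $m=1$, (i) uses only the bound on the mutual information.

The conditional covariances $\Sigma_a,\Sigma_b$ of $a,b$ are the averages of the $\Sigma_i$ over the two groups. Conditional independence gives $\E[\ip ab^2|\F]\ge\ip{\bar a}{\bar b}^2+\tr\Sigma_a\Sigma_b$. Also $\E\ip ab^2=P$ and $\E\tr\Sigma_a=P-\E|\bar a|^2$, and similarly for $b$. Therefore
\[
\E\ip{\bar a}{\bar b}^2\le P-\E\tr\Sigma_a\Sigma_b=\E|\bar a|^2+\E|\bar b|^2+\E\tr\big[(I-\Sigma_a)(\Sigma_b-I)\big].
\]
For $x,y>0$ we have $(1-x)(y-1)\le4\psi(x)+4\psi(y)$. To see this, we may assume $x\le1\le y$. Then $\psi(x)\ge(1-x)^2/2$ and $\psi(y)\ge\frac14\min\{y-1,(y-1)^2\}$, and the claim follows by treating $y\le2$ and $y>2$ separately. Expand the last trace in eigenbases of $\Sigma_a$ and $\Sigma_b$. The squared inner products of the two bases form a doubly stochastic matrix, so the trace is at most $4\tr\psi(\Sigma_a)+4\tr\psi(\Sigma_b)$. Since $\tr\psi$ is convex, this is at most $\frac4m\sum_i\tr\psi(\Sigma_i)$. Now \eqref{eq:ent} gives (ii).
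\end{proof}

\begin{lemma}\label{lem:est}
Let $\E|X|^2=\sigma^2$ and $\E|X|^4\le4\sigma^4$. Suppose that $|\widehat X-X|\le\sigma/20$ with probability at least $0.98$, and that the direction of $\widehat X$ is $\F$-measurable. Then $\E|\E[X|\F]|^2\ge\sigma^2/100$.
\end{lemma}
\begin{proof}
H\"older's inequality gives $\E|X|\ge\sigma/2$. Let $u$ be an $\F$-measurable unit vector with $\widehat X=|\widehat X|u$. Then $\ip Xu\ge|X|-2|\widehat X-X|$ and $\ip Xu\ge-|X|$. Using the first bound on the good event and the second off it,
\[
\E|\E[X|\F]|\ge\E\ip Xu\ge\sigma/2-\sigma/10-2\sigma\sqrt{0.02}\ge\sigma/10 .\qedhere
\]
\end{proof}

The hard instances store long vectors in few coordinates. Let $1\le r\le\Lambda$ and $Q=2^r$, let $\gamma=\N(0,I_r)$, and let $\Phi$ be the standard normal distribution function. Define $v:\R^r\to\R^Q$ by
\[
v(z)=\bigotimes_{j=1}^r\big(\cos2\pi\Phi(z_j),\ \sin2\pi\Phi(z_j)\big).
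\]
Under $\gamma$ the angles are independent and uniform. Hence
\begin{equation}\label{eq:v}
|v|=1,\qquad\E_\gamma v=0,\qquad\E_\gamma vv^\top=I/Q .
\end{equation}
Call $a\in\R^Q$ \emph{tame} if $|\ip a{u_1\otimes\dots\otimes u_r}|\le C_2\Lambda$ for all unit vectors $u_j\in\R^2$. Put $\alpha_0=c_1\Lambda^{-2}$ with $c_1$ small. In what follows, the constants $C$ do not depend on the small constants $c_1,c_2,c_3$.

\begin{lemma}\label{lem:feat}
For a suitable $C_2$, any $4nd$ standard Gaussian vectors in $\R^Q$ are all tame with probability at least $0.999$. If $a$ is tame, then $A=\ip av$ satisfies $|A|\le C\Lambda$ and $|\nabla A|,\|\nabla^2A\|\le C\Lambda^2$ everywhere. If also $0<\alpha\le\alpha_0$, the law $p_a\propto e^{\alpha A}\gamma$ satisfies
\begin{equation}\label{eq:mean}
\E_{p_a}v=\frac\al\pha Q\,(a+e(a)),\qquad|e(a)|\le Cc_1\sqrt Q .
\end{equation}
\end{lemma}
\begin{proof}
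By multilinearity, the supremum in the definition of tameness is at most twice the maximum over a $1/(2r)$-net of each circle. There are at most $(Cr)^r$ such tensors, and a union bound gives the first claim. Each partial derivative of $v$ of order at most two is a tensor product of planar vectors whose norms have product at most $C$. This gives the bounds on $A$.

Since $\E_\gamma A=0$, we have $dp_a/d\gamma=1+\alpha A+R$ with $|R|\le C\alpha^2\Lambda^2$. By \eqref{eq:v}, $\E_\gamma[vA]=a/Q$ and $|\E_\gamma[vR]|\le\sup|R|/\sqrt Q$. Thus $|e(a)|\le C\alpha\Lambda^2\sqrt Q$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}

All states are functions of the seed and of totals that every agent hears, so the agents agree on them. We compare the algorithm with $N$ independent \emph{ideal} chains, which follow \eqref{eq:prox} exactly from $p_0$.

\subsection{The ideal chains stay near their anchors}

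Let $z_t$ be the anchor that the algorithm's rule assigns to step $t$ of an ideal chain. We claim that, except with probability $CTe^{-\lambda}$, for all $t<T$,
\begin{equation}\label{eq:good}
|\nabla U(y_t)|^2+|\nabla U(z_t)|^2\le C\bar LH,\qquad|y_t-z_t|^2\le C\omega H/\bar L .
\end{equation}

First start the chain from $p^*$. The increments $y_t-x_t$ are independent $\N(0,hI)$ vectors. The time reversal of the stationary chain is the same chain, so the increments $y_t-x_{t+1}$ are also independent $\N(0,hI)$ vectors. Consequently
\[
x_t-x_{t'}=\sum_{j=t'}^{t-1}(y_j-x_j)-\sum_{j=t'}^{t-1}(y_j-x_{j+1})
\]
is a difference of two $\N(0,(t-t')hI)$ vectors. This is a discrete form of the forward--backward decomposition of \cite{LZ}. By Lemma~\ref{lem:tail}, except with probability $CTe^{-H}$, for all $t<T$,
\[
|\nabla U(x_t)|^2\le8\bar LH,\quad|x_t-\E_{p^*}X|^2\le\frac{8H}\rho,\quad|y_t-x_t|^2\le8hH,\quad|x_t-x_{\tau\lfloor t/\tau\rfloor}|^2\le32\tau hH .
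\]
Starting from $p_0$ multiplies the failure probability by at most $e^D$. For the same reason, the first two bounds hold for an independent anchor $z\sim p_0$, except with probability $2e^{-\lambda}$.

Now $8hH\le1/\bar L$, $1/\rho=\kappa/\bar L$ and $\tau h\le2\sqrt n/\bar L$. These give \eqref{eq:good}, using the second bound if $\kappa\le\sqrt n$ and the fourth otherwise.

\subsection{One step}

Fix $y,z$ satisfying \eqref{eq:good}. Rounding changes each gradient by at most $\sqrt{\bar L}/n$. In grid units, the coordinates of $\sum_ig_i$ are therefore at most $Cn\sqrt{dH}$, and a large enough modulus recovers this sum exactly. Moreover
\[
|\nabla U_i(y)-g_i|\le L|y-z|+\sqrt{\bar L}/n\le C\sqrt{\bar L\omega H}/n .
\]
Call a proposal $x=y+\sqrt h\,\xi$ \emph{regular} if $|\xi|^2\le8H$ and $|\ip\xi u|\le2\sqrt\lambda\,|u|$ for $u=\nabla U(y)$ and for each $u=\nabla U_i(y)-g_i$. A proposal is irregular with probability at most $Cne^{-\lambda}$. For regular proposals and small $c_0$, Taylor's formula gives
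\[
|W|\le C\sqrt{h\lambda\bar LH}+4\bar LhH\le1,\qquad n|W_i|\le C\sqrt{h\lambda\bar L\omega H}+4\bar LhH\le\sqrt\omega .
\]
No clipping then occurs, and each sign has mean $\bar\sigma=\sum_iW_i/\sqrt\omega$ after averaging over the polled agent.

Write $\eta=1/(\lambda\sqrt\omega)$. The Poisson generating function gives
\[
\E\widehat E=\exp\big(-\ip g{x-y}+\lambda\omega\eta\bar\sigma\big)=e^W .
\]
Since $\lambda\eta\le1$, we have $(1+\eta\sigma)^\lambda\le1+\lambda\eta\sigma+\lambda^2\eta^2$ for $\sigma=\pm1$. The same computation then gives $\E\widehat E^\lambda\le e^{\lambda W+\lambda}\le e^{2\lambda}$. It follows that $\E(e^{-3}\widehat E-1)_+\le\E(e^{-3}\widehat E)^\lambda\le e^{-\lambda}$. So the acceptance probability $\beta(x)$ of a regular proposal is within $e^{-\lambda}$ of $e^{W-3}$.

For irregular proposals we use $W\le-\sqrt h\ip\xi{\nabla U(y)}+\bar Lh|\xi|^2/2$. By Cauchy--Schwarz,
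\[
\E e^{2W}\le e^{4h|\nabla U(y)|^2}(1-4\bar Lh)^{-d/4}\le C .
\]
A second application of Cauchy--Schwarz, on the irregular event, yields
\[
\E\big|\beta(x)-e^{W-3}\big|\le Cne^{-\lambda/2},\qquad\E\beta(x)\ge e^{-5}.
\]
The law $\nu_y$ has density proportional to $e^W$ with respect to the proposal. Hence the first accepted proposal is within total variation distance $Cne^{-\lambda/2}$ of $\nu_y$. All trials fail with probability at most $e^{-\lambda}$.

\subsection{Accuracy and cost}

Couple the actual and ideal chains step by step. They coincide except with probability $CNTne^{-\lambda/2}$. By \cite[Theorem 3]{CCSW}, under Assumption~\ref{as:lsi} the ideal chain satisfies
\[
\KL(\mathrm{law}(x_T)\|p^*)\le(1+\rho h)^{-2T}\KL(p_0\|p^*)\le De^{-\lambda}.
\]
Since $T=O(\kappa H\lambda^2)$, Pinsker's inequality shows that the total error is at most $\varepsilon/2$ when $C_0$ is large.

There are $O(NT\lambda)=\widetilde O(N\kappa D)$ trials. In each of them, independently, a given agent is polled $\mathrm{Poisson}(\lambda\omega/n)$ times and is a relay with probability at most $C(\log n)/k$. By Chernoff bounds, except with probability $\varepsilon/2$, all $J$ are at most $C\lambda\omega$ and every agent sends
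\[
\widetilde O\big(1+N\kappa D(1/k+\omega/n)\big)
\]
bits in trials. This event depends only on the seed, and off it the agents abort. Anchors cost $O(d\lambda)$ bits each. There is one anchor if $\kappa\le\sqrt n$, and there are $N\lceil T/\tau\rceil=O(N\kappa\lambda/\sqrt n)$ otherwise. Adding the terms proves the theorem. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:lin}}\label{sec:lin}

In this section and the next we feed a protocol random potentials, with $L,\rho,p_0$ fixed in advance. The assumptions will hold with probability close to one. Where they fail, the protocol still follows its schedule, with arbitrary messages. Private randomness of agents whose potentials are fixed is counted as part of the seed. It suffices to prove each term of a lower bound separately.

\subsection{The first sample}

Let $a\sim\N(0,I_d)$. Give every agent the potential $|w|^2/(2n)$, and subtract $100\ip aw$ from that of agent 1. Then $p^*=\N(100a,I)$ and $nL=\rho=1$. For $p_0=\N(0,I/2)$ we have $\log(p_0/p^*)\le d+10^4|a|^2$, which is at most $D$ with probability $0.999$.

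The first output of agent 2, divided by $100$, is then within $\sqrt d/20$ of $a$ with probability at least $0.98$. It depends on $a$ only through the $B$ bits of agent 1. Lemmas~\ref{lem:info}(i) and~\ref{lem:est} give $B\ge d/200$.

\subsection{A family of product posteriors}

Let $\ell=\lfloor(d-1)/\Lambda\rfloor$, let $\alpha\le\alpha_0$, and let $Q$ be the largest power of two not exceeding $c_2\alpha^2N$. If $c_2\alpha^2N<2$, the bounds claimed below already follow from $B\ge d/200$. So assume $Q\ge2$, and note that $r=\log_2Q\le\Lambda$.

Select $\ell$ disjoint blocks $z_1,\dots,z_\ell\in\R^r$ among the coordinates of $w$. For $a=(a_1,\dots,a_\ell)\sim\N(0,I_P)$, where $P=\ell Q$, consider
\[
U(w)=\frac{|w|^2}2-V_a(w),\qquad V_a(w)=\alpha\sum_{j=1}^\ell\ip{a_j}{v(z_j)} .
\]
If the $a_j$ are tame, then $\|\nabla^2V_a\|\le Cc_1\alpha/\alpha_0$ and $|V_a|\le d/2$. Thus Assumption~\ref{as:lsi} holds with $\rho=1/2$, and Assumption~\ref{as:start} holds with $p_0=\N(0,I)$.

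From $N$ exact samples form
\[
\widehat a_j=\frac Q{\alpha N}\sum_{u=1}^Nv\big(z_j^{(u)}\big).
\]
By \eqref{eq:mean} its bias has norm at most $Cc_1\sqrt Q$. By \eqref{eq:v} its total variance is at most $Q^2/(\alpha^2N)\le c_2Q$. For small $c_1,c_2$, Markov's inequality gives $|\widehat a-a|\le\sqrt P/20$ with probability $0.999$. With the output of a protocol, the probability is at least $0.98$. By Lemma~\ref{lem:est},
\begin{equation}\label{eq:learn}
\E|\E[a|\F]|^2\ge P/100
\end{equation}
whenever $\F$ determines the output of some agent. We now distribute $V_a$ among the agents in two ways. The quadratic term is always shared equally.

\subsection{The connectivity term}

There is a nonempty set $R$ of at most $n/2$ agents with at most $k$ neighbors outside it. Take the smallest component left by a minimum vertex cut, or a single vertex if the graph is complete. Let $\alpha=\alpha_0$, and share $-V_a$ equally among the agents outside $R$. Then $nL\le2$, so $nL/\rho\le4\le\kappa$.

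The outputs in $R$ are determined by the seed and by the at most $kB$ bits sent by the neighbors of $R$. Lemma~\ref{lem:info}(i) with $m=1$ and \eqref{eq:learn} give $2kB\ge P/100$. Hence $B\ge c\Lambda^{-5}Nd/k$.

\subsection{The term $\min\{1,\kappa^2/n\}$}

Let $m=n-1$ and $\alpha=\alpha_0\min\{1,\kappa/(4\sqrt n)\}$. Give agent $i\le m$ an independent $a^{(i)}\sim\N(0,I_P)$ and the term $-V_{a^{(i)}}/\sqrt m$. These terms add up to $-V_a$ with $a=m^{-1/2}\sum_ia^{(i)}$. When all blocks of all these vectors are tame,
\[
nL\le1+\frac n{\sqrt m}\,Cc_1\frac\alpha{\alpha_0}\le1+\frac\kappa4\le\frac\kappa2 ,
\]
so $nL/\rho\le\kappa$.

Write all transmitted bits, at most $nB$ of them, on a blackboard. With the seed, they determine the output of agent $n$. Lemma~\ref{lem:info}(i) and \eqref{eq:learn} give $2nB/m\ge P/100$. Hence $B\ge c\Lambda^{-5}Nd\min\{1,\kappa^2/n\}$. \hfill$\blacksquare$

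\section{Proof of Theorem~\ref{thm:bil}}\label{sec:bil}

\subsection{A posterior with one slow coordinate}

Keep $\ell$ as above, set $\alpha=\alpha_0$, and let $1\le s\le c_3\ell$ with $s\le\kappa$. Let $Q$ be the largest power of two not exceeding $c_2\alpha^4sN$. Then $r=\log_2Q\le\Lambda$. Since $N\ge C_1\Lambda^8$, we also have $s\le c_3Q$.

Write $w=(y,z)$ with $y\in\R$, and select the blocks $z_1,\dots,z_\ell$ inside $z$. Let $a,b\sim\N(0,I_P)$ be independent, where $P=\ell Q$. With $\phi(y)=\alpha\sin(y/\sqrt\ell)$, define
\[
U=U^0-V_a-V'_b,\qquad U^0(w)=\frac{y^2}{2s}+\frac{|z|^2}2+\frac{\ell\phi(y)^2}2,\qquad V'_b(w)=\phi(y)\sum_{j=1}^\ell\ip{b_j}{v(z_j)} .
\]
We have $|\phi|\le\alpha$, $|\phi'|\le\alpha/\sqrt\ell$ and $|\phi''|\le\alpha/\ell$. When all blocks of $a$ and $b$ are tame, Lemma~\ref{lem:feat} therefore gives
\begin{equation}\label{eq:hess}
\|\nabla^2U^0\|\le2,\qquad\|\nabla^2V_a\|+\|\nabla^2V'_b\|\le Cc_1\le\tfrac12 .
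\end{equation}
It also gives $|V_a|+|V'_b|+\ell\phi^2/2\le d/2$. So Assumption~\ref{as:start} holds for $p_0=\N(0,s)\otimes\N(0,I)$.

\subsection{The marginal of the slow coordinate}

For complex $t$ with $|t|\le2\alpha$, let
\[
G_j(t)=\E_\gamma\exp\Big(\alpha\ip{a_j}v-\frac{\alpha^2}2+t\ip{b_j}v-\frac{t^2}2\Big).
\]
On the tame event $|G_j-1|\le1/2$, so $F=\sum_j\log G_j$ is analytic on this disc. The marginal density of $y$ is
\[
q(y)\propto\exp\Big(-\frac{y^2}{2s}+f(y)\Big),\qquad f=F\circ\phi .
\]

We show that $f$ is nearly linear. Take expectations over $(a,b)$, without conditioning on tameness. The $G_j(t)$ are independent, and they have mean one because $|v|=1$. Let $K=\ip{v(Z)}{v(Z')}$ for independent $Z,Z'\sim\gamma$. By \eqref{eq:v}, $|K|\le1$, $\E K=0$ and $\E K^2=1/Q$. Hence
\[
\E|G_j(t)-1|^2=\E\,e^{(\alpha^2+|t|^2)K}-1\le25\alpha^4/Q .
\]
Let $\mathcal E$ be the average over the circle $|t|=2\alpha$ of $|\sum_j(G_j-1)|+\sum_j|G_j-1|^2$. By Markov's inequality, with probability $0.999$,
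\[
\mathcal E\le C\big(\alpha^2\sqrt{\ell/Q}+\alpha^4\ell/Q\big).
\]
Since $|\log(1+u)-u|\le|u|^2$ for $|u|\le1/2$, the average of $|F|$ over the circle is at most $\mathcal E$ on the tame event. Cauchy's formula gives $|F'|\le C\mathcal E/\alpha$ and $|F''|\le C\mathcal E/\alpha^2$ on $[-\alpha,\alpha]$. Using $s\le c_3\min\{\ell,Q\}$ with $c_3$ small, we obtain
\begin{equation}\label{eq:f2}
\sup|f''|\le\frac{C\mathcal E}\ell\le\frac{C\sqrt{c_3}\,\alpha^2}{\sqrt{sQ}}\le\frac1{2s} .
\end{equation}

The slope at the origin follows from \eqref{eq:mean}, because $F'(0)=\sum_j\ip{b_j}{\E_{p_{a_j}}v}$. It is
\begin{equation}\label{eq:f1}
f'(0)=\frac{\alpha^2}{\sqrt Q}(\theta+\zeta),\qquad\theta=\frac{\ip ab}{\sqrt P},\qquad\zeta=\frac1{\sqrt P}\sum_j\ip{b_j}{e(a_j)} .
\end{equation}
Given tame $a_j$, the variable $\zeta$ is a centered Gaussian with standard deviation at most $Cc_1$. After discarding further events of total probability $0.002$, we have $|\zeta|\le Cc_1$ and $|\theta|\le C$.

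\subsection{The log-Sobolev inequality}

We follow the two-scale argument of \cite{OR}. By \eqref{eq:hess} and \eqref{eq:f2}, the law of $z$ given $y$ satisfies the inequality with constant $1/2$, and $q$ satisfies it with constant $1/(2s)$. Moreover $\partial_yU$ is $1$-Lipschitz in $z$.

Let $u>0$ be a smooth test function and $\bar u=\E[u|y]$. Put $I_z=\E[|\nabla_zu|^2/u\mid y]$ and $I_y=\E[(\partial_yu)^2/u\mid y]$. The chain rule for entropy gives
\[
\operatorname{Ent}_{p^*}(u)\le\E I_z+s\,\E\big[\bar u'^2/\bar u\big],\qquad\text{where }\ \bar u'=\E[\partial_yu|y]-\operatorname{Cov}(u,\partial_yU\mid y).
\]
The sub-Gaussian bound for Lipschitz functions and the variational formula for entropy give
\[
\operatorname{Cov}(u,\partial_yU\mid y)^2\le4\bar u\operatorname{Ent}(u\mid y)\le4\bar uI_z .
\]
By Cauchy--Schwarz, $\bar u'^2/\bar u\le2I_y+8I_z$. Hence $\operatorname{Ent}_{p^*}(u)\le9s\,\E[I_y+I_z]$. This is Assumption~\ref{as:lsi} with $\rho=1/(18s)$.

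\subsection{The samples reveal the inner product}

Integration by parts gives $\E_qy=s\,\E_qf'(y)$. By \eqref{eq:f2}, $\operatorname{Var}_q(y)\le2s$ and $|\E_qy|\le s|f'(0)|+\frac12\E_q|y|$. With \eqref{eq:f1} and $s\le Q$, these imply $\E_q|y|\le C\sqrt s$. Using \eqref{eq:f2} again,
\[
\Big|\frac{\E_qy}s-f'(0)\Big|\le\sup|f''|\;\E_q|y|\le C\sqrt{c_3}\,\frac{\alpha^2}{\sqrt Q}.
\]
Let $\bar y$ be the average of the slow coordinate over $N$ exact samples, and set $\widehat\theta=\sqrt Q\,\bar y/(\alpha^2s)$. As an estimate of $\theta$, it has bias at most $Cc_1+C\sqrt{c_3}$ and variance at most $2Q/(\alpha^4sN)\le2c_2$. For small $c_1,c_2,c_3$, it is within $1/20$ of $\theta$ except with probability $0.001$. Counting all discarded events and the error $\varepsilon$, the same estimate computed from any agent's output succeeds with probability at least $0.98$.

Let that agent append the sign of $\widehat\theta$ to the transcript. We have $\E\theta^2=1$ and $\E\theta^4=3+6/P\le4$. Suppose $a$ and $b$ are each split among $m$ parties as in Lemma~\ref{lem:info}, and that these parties can simulate the protocol with $M$ bits. Then Lemmas~\ref{lem:info}(ii) and~\ref{lem:est} give $8(M+1)/(mP)\ge1/100$. Since $P$ is large,
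\begin{equation}\label{eq:final}
M\ge c\,mP\ge c\,\Lambda^{-9}\,m\,sNd .
\end{equation}

\subsection{Distributing the potential}

In both cases $U^0$ is shared equally.

For the first bound, take a partition that attains $k_{\rm b}$. Share $-V_a$ equally on one side and $-V'_b$ equally on the other. By \eqref{eq:hess}, $nL\le5$, so $nL/\rho\le90s$. Two parties, one for each side, can simulate the protocol by exchanging the bits of the $k_{\rm b}$ boundary agents. If $\kappa\ge90$, apply \eqref{eq:final} with $m=1$, $M=k_{\rm b}B$ and $s=\min\{\kappa/90,c_3\ell\}$. If $\kappa<90$, the claim follows from Theorem~\ref{thm:lin} because $k\le k_{\rm b}$.

For the second bound, let $m=\lfloor n/2\rfloor\ge n/3$. Give $m$ agents the terms $-V_{a^{(i)}}/\sqrt m$, and $m$ other agents the terms $-V'_{b^{(i)}}/\sqrt m$. The blocks of all these vectors are included in the tame event. Then $nL\le2+n/\sqrt m\le4\sqrt n$, so $nL/\rho\le72s\sqrt n$. If $\kappa\ge72\sqrt n$, apply \eqref{eq:final} with $M=nB$ and $s=\min\{\kappa/(72\sqrt n),c_3\ell\}$. If $\sqrt n\le\kappa<72\sqrt n$, the claim again follows from Theorem~\ref{thm:lin}. \hfill$\blacksquare$

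\section{Proof of Corollary~\ref{cor}}

The upper bounds are Theorem~\ref{thm:upper} with $D=C_1d$. In item 1 we use $k\le n$. In item 2 the condition on $k$ gives $\kappa/k\le2\min\{\kappa^2/n,\kappa/\sqrt n\}$. In item 3 we use $k\ge1$.

The lower bound in item 1 is Theorem~\ref{thm:lin}. In item 2 it is Theorem~\ref{thm:lin} when $\kappa\le\sqrt n$, and the second bound of Theorem~\ref{thm:bil} otherwise. In item 3 it is the first bound of Theorem~\ref{thm:bil}. \hfill$\blacksquare$

\end{document}
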